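\documentclass{article}

\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cconv}{\overline{\operatorname{conv}}}
\newcommand{\nt}{\lfloor nt\rfloor}
\newcommand{\nT}{\lfloor nT\rfloor}
\newcommand{\stoch}{\stackrel{\mathsf{P}}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

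\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\theorembodyfont{\rm}
\newtheorem{Ex}[Lem]{Example}

\newcommand{\proofend}{\hfill$\square$}

\begin{document}

\begin{center}
 {\bfseries\Large A note on weak convergence of random step processes\\[1mm]
  to diffusions with discontinuous coefficients} \\[5mm]
 {\sl Claude. Autonomous unpublished manuscript.}
\end{center}

\begin{abstract}
First, we consider triangular arrays of asymptotically small random vectors whose conditional means and variances match the coefficients of a stochastic differential equation in the sense of Isp\'any and Pap.
For locally bounded Borel coefficients, the possible limits of the related step processes are shown to be exactly the solutions of a stochastic differential inclusion.
This gives a necessary and sufficient condition for all such arrays to converge to a given process.
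For bounded, uniformly elliptic, time homogeneous coefficients and a fixed starting point, the condition is weak uniqueness together with continuity almost everywhere.

Next, we consider those arrays whose increments are spread out at the scale $n^{-1/2}$ and whose predictable parts have stochastically bounded variation.
Under local uniqueness, they converge for all locally bounded Borel coefficients.
If the rescaled increments have bounded conditional densities and variances, then the drift need only be locally in $L^{d+1}$.
\end{abstract}

\section{Introduction}

The purpose of this note is to determine for which coefficients the diffusion approximation theorem of Isp\'any and Pap \cite[Theorem 2.1]{IP} is true.
That theorem concerns step processes $\cU^n$ built from an arbitrary adapted array in $\RR^d$.
Its hypotheses say that large increments are negligible, and that the cumulated truncated conditional means and variances are close to $\int_0^t\beta(s,\cU^n_s)\,\dd s$ and $\int_0^t\gamma\gamma^\top(s,\cU^n_s)\,\dd s$.
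Its conclusion is that $\cU^n$ converges to the diffusion with coefficients $\beta$ and $\gamma$, provided that these are continuous and the equation is well posed.

We allow locally bounded Borel coefficients, which may be degenerate.
We show (see Theorem \ref{Main}) that the limits of all such arrays are exactly the solutions of a differential inclusion, obtained by convexifying $(\beta,\gamma\gamma^\top)$ at its discontinuities.
The conclusion of the theorem holds, for all arrays satisfying a localized form of its hypotheses, if and only if this inclusion has a locally unique solution.
For bounded, uniformly elliptic, time homogeneous coefficients and a fixed starting point, this means precisely that weak uniqueness holds and that $(\beta,\gamma\gamma^\top)$ is continuous almost everywhere (see Corollary \ref{Elliptic}).
We also point out that, for time dependent coefficients, the uniqueness hypothesis in \cite{IP} has to be read in a local sense (see Example \ref{ExLocal}).

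The closest earlier result is due to Krylov and Liptser \cite[Theorems 2.1 and 2.5]{KL}.
They identify the limits of quasi-left continuous semimartingales when the discontinuities lie in a null set, under nondegeneracy conditions which force the limit to spend no time there.
The sufficiency in Corollary \ref{Elliptic} follows their idea, while the necessity shows that, for general arrays, null sets are the exact limit in the elliptic case.
Theorem \ref{Main} also covers limits which spend positive time in the discontinuity set (see Example \ref{ExSticky}).
Yan \cite{Y} treats the Euler scheme, again with a null discontinuity set.
Ankirchner, Kruse and Urusov \cite{AKU} reach very irregular one-dimensional diffusions by specially designed Markov chains.
Describing the coefficients of a limit by an inclusion is an old idea, see Kushner and Dupuis \cite[Chapter 10]{KD}.
The main point of Theorem \ref{Main} is that every solution of the inclusion occurs.
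It is a stochastic counterpart of the theorem of H\'ajek \cite{H} that the Krasovskii solutions of a discontinuous ordinary differential equation are the limits of solutions with small perturbations.
For discrete approximations of martingales whose volatility ranges over a fixed convex set, see Dolinsky, Nutz and Soner \cite{DNS}.

To get beyond null sets one must therefore restrict the array.
We do this by two conditions (see Theorem \ref{Rough}): the predictable part has stochastically bounded variation, and the increments are spread out at the scale $n^{-1/2}$.
They are needed only in an open set containing the discontinuities, and neither of them can be omitted (see Example \ref{ExNeeded}).
Under these conditions and local uniqueness, the theorem holds for all locally bounded Borel coefficients.
If the rescaled increments have bounded conditional densities and variances, then drifts which are locally in $L^{d+1}$ are allowed as well.
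The best result of this kind that we know is due to Zhang \cite[Theorems 1.1 and 1.2]{Z}, who extended work of Gy\"ongy and Krylov \cite{GK}.
It concerns the Euler scheme (also for mean-field equations) with Gaussian increments and coefficients of linear growth which are continuous in time.
It rests on an occupation estimate in $L^p$, $p>d+1$, for conditionally Gaussian increments with bounded drift.
Our estimate (see Lemma \ref{Density}) needs neither Gaussian increments nor a bounded drift, and it holds for $p=d+1$.

The key to the second part is Lemma \ref{Krylov}, a discrete time version of the estimates of Krylov \cite{K80,K86} for arbitrary integrable adapted sequences.
Testing with a function which is convex in space and monotone in time, and measuring the set of its slopes, is the method of Aleksandrov and Krylov.
Discrete versions for difference operators and Markov chains are due to Kuo and Trudinger \cite{KT}, to Deuschel, Guo and Ram\'{\i}rez \cite{DGR}, and to Arroyo, Blanc and Parviainen \cite[Theorem 4.7]{ABP}.
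Here the test function is built directly, one point at a time.

As an application we treat Euler schemes with a bounded, uniformly elliptic Borel diffusion matrix (see Corollary \ref{Euler}).
Under weak uniqueness they converge for every standardized noise with a density if the drift is bounded, and for every standardized noise with a bounded density if the drift is in $L^{d+1}$.

\section{Convergence of step processes for locally bounded coefficients}

Let $\beta:\RR_+\times\RR^d\to\RR^d$ and $\gamma:\RR_+\times\RR^d\to\RR^{d\times r}$ be Borel functions, let $\eta$ be a probability measure on $\RR^d$, and consider the SDE
\begin{equation}\label{SDE}
 \dd\,\cU_t=\beta(t,\cU_t)\,\dd t+\gamma(t,\cU_t)\,\dd\cW_t,\qquad t\in\RR_+,
\end{equation}
with initial distribution $\eta$, where $\cW$ is a standard Wiener process in $\RR^r$.
Put $c:=(\beta,\gamma\gamma^\top)$.
Throughout the paper we assume that $t\mapsto c(t,x)$ is locally integrable for each $x$.
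Vectors, matrices and pairs of them carry the Euclidean norm $\|\cdot\|$ and scalar product $p\cdot x$.
The norm of $L^{d+1}(\RR_+\times\RR^d)$ is denoted by $\|\cdot\|_{d+1}$, and $C$ stands for constants which may change from line to line.

For a path $\alpha$ in the Skorokhod space $\DD(\RR^d)$ and $R\in(0,\infty]$, let
\[
 \tau_R(\alpha):=\inf\{t:\|\alpha(t)\|\geq R\},\qquad \alpha^R(t):=\alpha(t\wedge\tau_R(\alpha)).
\]
If $\alpha_n\to\alpha$ and $\alpha$ is continuous, then the convergence is locally uniform and $\liminf_n\tau_R(\alpha_n)\geq\tau_R(\alpha)$.
A sequence of processes is $C$-tight if it is tight and all its limit points are continuous.

An \emph{array} consists, for each $n\in\NN$, of random vectors $(U^n_k)_{k\in\ZZ_+}$ in $\RR^d$ adapted to a filtration $(\cF^n_k)_{k\in\ZZ_+}$.
We put
\[
 S^n_k:=\sum_{j=0}^kU^n_j,\qquad \cU^n_t:=S^n_{\nt},\qquad \tau^n_R:=\tau_R(\cU^n),
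\]
and we write $\EE_{k-1}$, $\PP_{k-1}$ and $\Var_{k-1}$ for conditional expectation, probability and variance matrix given $\cF^n_{k-1}$.
Fix a continuous, compactly supported function $h:\RR^d\to\RR^d$ which equals the identity near $0$.
We call an array \emph{admissible} if $U^n_0\distr\eta$ and, for all $T,R,\theta\in(0,\infty)$,
\begin{enumerate}
 \item[(i)] $\sup\limits_{t\leq T\wedge\tau^n_R}\Big\|\sum\limits_{k=1}^{\nt}\EE_{k-1}h(U^n_k)-\int_0^t\beta(s,\cU^n_s)\,\dd s\Big\|\stoch0$,
 \item[(ii)] $\sup\limits_{t\leq T\wedge\tau^n_R}\Big\|\sum\limits_{k=1}^{\nt}\Var_{k-1}h(U^n_k)-\int_0^t\gamma\gamma^\top(s,\cU^n_s)\,\dd s\Big\|\stoch0$,
 \item[(iii)] $\sum\limits_{1\leq k\leq n(T\wedge\tau^n_R)}\PP_{k-1}(\|U^n_k\|>\theta)\stoch0$.
\end{enumerate}
The hypotheses of \cite[Theorem 2.1]{IP} are (i)--(iii) with $R=\infty$, so they imply admissibility.
The converse holds if the array is \emph{stochastically bounded}, that is, if $\sup_{t\leq T}\|\cU^n_t\|$, $n\in\NN$, is bounded in probability for each $T$.

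A continuous adapted process $X$ on some stochastic basis is an \emph{It\^o process with local characteristics} $\kappa=(b,a)$ if $\kappa$ is progressively measurable with locally integrable paths, and $X_t-X_0-\int_0^tb_s\,\dd s$ is a local martingale with quadratic variation $\int_0^ta_s\,\dd s$.
Let $K(t,x)\subset\RR^d\times\RR^{d\times d}$ be given sets and let $R\in(0,\infty]$.
We call $X$ an \emph{$R$-solution of $K$} if $X_0$ has distribution $\eta$, $X=X^R$, and almost surely
\[
 \kappa_t\in K(t,X_t)\qquad\text{for almost all }t<\tau_R(X).
\]
For $R=\infty$ we simply speak of solutions.
The solutions of $\{c\}$ have the same distributions as the weak solutions of \eqref{SDE} (see \cite[Proposition 5.4.6]{KS}), and we identify the two notions.
A continuous process $\cU$ is the \emph{locally unique solution} if it has the distribution of a solution and, for each $R<\infty$, every $R$-solution has the distribution of $\cU^R$.
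Suppose, for example, that $c$ is locally bounded and that \eqref{SDE} has a unique weak solution from every starting time and point.
Then an $R$-solution of \eqref{SDE} can be continued beyond $\tau_R$, so the solution is locally unique (see \cite[Sections 6.1 and 10.1]{SV}).

The following lemma collects the standard arguments which are used in both sections.
It applies to subsequences as well.

\begin{Lem}\label{Tight}
Consider an admissible array.

\textup{(a)} Let $R\in(0,\infty]$, and if $R=\infty$, suppose that the array is stochastically bounded.
Put $X^n:=(\cU^n)^R$, $\kappa^n_s:=c(s,X^n_s)\bone_{\{1/n\leq s<\tau^n_R\}}$ and $A^n_t:=\int_0^t\kappa^n_s\,\dd s$.
Suppose that for all $T,\vare>0$,
\begin{equation}\label{UI}
 \lim_{L\to\infty}\limsup_{n\to\infty}\PP\Big(\int_0^T\|\kappa^n_s\|\bone_{\{\|\kappa^n_s\|>L\}}\,\dd s>\vare\Big)=0.
\end{equation}
Then $(X^n,A^n)_{n\in\NN}$ is $C$-tight.
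For each limit point $(X,A)$, the process $A$ is absolutely continuous, and $X$ is an It\^o process with local characteristics $\dd A/\dd t$.

\textup{(b)} Let $\cU$ be a continuous process.
Suppose that for each $R<\infty$ the sequence $(\cU^n)^R$ is $C$-tight, and that $X^R$ has the distribution of $\cU^R$ for each of its limit points $X$.
Then $\cU^n\distr\cU$.
\end{Lem}

\noindent\textbf{Proof.}
(a) By \eqref{UI}, if $L$ and then $n$ are large, then with probability close to one $A^n$ is, on $[0,T]$, the sum of an $L$-Lipschitz function and a function of variation at most $\vare$.
Hence $(A^n)$ is $C$-tight.
The set of such sums is closed under uniform convergence, so every limit point has the same property.
Therefore it is absolutely continuous.

Write $A^n=(B^n,\Sigma^n)$.
The sums in (i) and (ii) are empty for $t<1/n$, so the contribution of $[0,1/n]$ to the integrals is negligible.
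By (iii) and Lenglart's inequality \cite[I.3.30]{JS}, the maxima of $\|U^n_k\|$ and of $\|\EE_{k-1}h(U^n_k)\|$ over $1\leq k\leq n(T\wedge\tau^n_R)$ tend to $0$ in probability.
Thus the martingales
\[
 \cM^n_t:=\sum_{1\leq k\leq n(t\wedge\tau^n_R)}\big(h(U^n_k)-\EE_{k-1}h(U^n_k)\big)
\]
have uniformly bounded and asymptotically negligible jumps, and
\[
 X^n-X^n_0-B^n-\cM^n\to0,\qquad\langle\cM^n\rangle-\Sigma^n\to0
\]
uniformly on compacts in probability.
Since $(\langle\cM^n\rangle)$ is $C$-tight, $(\cM^n)$ is tight by \cite[Theorem VI.4.13]{JS}, and hence $C$-tight.
This proves the $C$-tightness of $(X^n,A^n)$.

Let $(X,A)$ be a limit point, $A=(B,\Sigma)$, and put $\cM:=X-X_0-B$.
Stop $\cM^n$ and $\cM^n(\cM^n)^\top-\langle\cM^n\rangle$ when $\|\cM^n\|+\|\langle\cM^n\rangle\|$ reaches a level $L$.
We obtain martingales which are bounded uniformly in $n$, in a filtration to which $(X^n,A^n)$ is adapted.
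For all but countably many $L$, this stopping is almost surely continuous at the limit, so the martingale property passes to the limit.
Hence $\cM$ and $\cM\cM^\top-\Sigma$ are local martingales in the filtration generated by $(X,A)$.

(b) Choose a metric for $\DD(\RR^d)$ in which paths that agree on $[0,T]$ are within distance $e^{-T}$ (see \cite[Section 3.5]{EK}).
Put $\pi:=\PP(\tau_R(\cU)\leq T)$.
If $(\cU^n)^R\distr X$ along a subsequence, then along it
\[
 \limsup_n\PP(\tau^n_R\leq T)\leq\PP\Big(\sup_{t\leq T}\|X_t\|\geq R\Big)=\pi.
\]
Compare $\cU^n$ with $(\cU^n)^R$, then $X$ with $X^R$, and finally $\cU^R$ with $\cU$.
It follows that the upper limit of the Prokhorov distance between the distributions of $\cU^n$ and $\cU$ is at most $3(\pi+e^{-T})$.
Let $R\to\infty$ and then $T\to\infty$.
\proofend

\medskip

In the rest of this section we assume that for each $R<\infty$ there is a locally integrable function $m_R:\RR_+\to\RR_+$ such that
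\begin{equation}\label{Bound}
 \|c(t,x)\|\leq m_R(t),\qquad t\in\RR_+,\quad\|x\|\leq R.
\end{equation}
Some care is needed in convexifying $c$, because step processes do not see the values of $c$ on a set such as $\{x_1=t\}$.
Call an open ball rational if its centre and radius are rational.
For a rational ball $D$ and a rational $p\in\RR^d\times\RR^{d\times d}$, the essential supremum of the family of functions $t\mapsto p\cdot c(t,y)$, $y\in D$, is the supremum of a countable subfamily.
Hence there is a countable dense set $Y\subset\RR^d$ such that, for every rational ball $D$ and every $y\in D$,
\begin{equation}\label{Sep}
 c(t,y)\in K_D(t):=\cconv\{c(t,y'):y'\in Y\cap D\}\qquad\text{for almost all }t.
\end{equation}
(This is Doob's construction of a separant, with time in the role of chance.)
From now on,
\[
 K(t,x):=\bigcap\big\{K_D(t):D\text{ is a rational ball containing }x\big\}.
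\]
These sets are nonempty, compact and convex.
By \eqref{Sep}, another choice of $Y$ changes them only for a null set of times.
If $c(t,\cdot)$ is continuous at $x$, then $K(t,x)=\{c(t,x)\}$.
If $c$ does not depend on time, then $K_D=\cconv\,c(D)$.
In that case $K$ is the usual Krasovskii regularization, and it is a single point exactly at the continuity points of $c$.

\begin{Thm}\label{Main}
Let $\beta$ and $\gamma$ be Borel functions satisfying \eqref{Bound}, and let $\cU$ be a continuous process.
\begin{enumerate}
 \item[\textup{(a)}] For an admissible array, every limit point of $(\cU^n)_{n\in\NN}$ has the distribution of a solution of $K$.
  Conversely, for every solution $X$ of $K$ there is an array which satisfies \textup{(i)--(iii)} with $R=\infty$ and for which $\cU^n\distr X$.
 \item[\textup{(b)}] We have $\cU^n\distr\cU$ for every admissible array if and only if $\cU$ is the locally unique solution of $K$.
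 \item[\textup{(c)}] If $c$ is bounded, then every admissible array satisfies \textup{(i)--(iii)} with $R=\infty$, and the properties in \textup{(b)} hold if and only if every solution of $K$ has the distribution of $\cU$.
\end{enumerate}
\end{Thm}

\noindent\textbf{Proof.}
\emph{Step 1: limit points.}
Consider an admissible array and $R$ as in Lemma \ref{Tight}(a).
Condition \eqref{UI} follows from \eqref{Bound}.
We show that $X^R$ is an $R$-solution of $K$ for every limit point $(X,A)$.
By Skorokhod's representation theorem, we may suppose that $(X^n,A^n)\to(X,A)$ almost surely along a subsequence, and argue for a fixed outcome.

Let $0<s<t<\tau_R(X)$, and let $D$ be a rational ball containing $X([s,t])$.
For large $n$ we have $1/n<s<t<\tau^n_R$, and $X^n$ takes finitely many values on $[s,t]$, all of them in $D$.
By \eqref{Sep}, $\kappa^n_u\in K_D(u)$ for almost all $u\in[s,t]$.
Therefore
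\[
 p\cdot(A_t-A_s)\leq\int_s^t\sup_{y\in Y\cap D}p\cdot c(u,y)\,\dd u\qquad\text{for all }p.
\]
Differentiate this inequality for the countably many rational $p$ and $D$.
For almost all $u<\tau_R(X)$ we obtain $\dd A_u/\dd u\in K_D(u)$ whenever $X_u\in D$, that is, $\dd A_u/\dd u\in K(u,X_u)$.

\emph{Step 2: Euler increments.}
Let $(\xi_k)_{k\in\NN}$ be independent and uniformly distributed on $\{-1,1\}^d$, and independent of all other data.
Consider increments of the form
\begin{equation}\label{EulerStep}
 U^n_k=b^n_k+(a^n_k)^{1/2}\xi_k,\qquad(b^n_k,a^n_k):=\int_{(k-1)/n}^{k/n}c(s,S^n_{k-1})\,\dd s.
\end{equation}
By \eqref{Bound}, for $k\leq n(T\wedge\tau^n_R)$ they are bounded by a deterministic null sequence.
Hence, for large $n$, they contribute nothing to (iii), and they contribute exactly $b^n_k$ and $a^n_k$ to the sums in (i) and (ii).
The integrals over incomplete grid intervals are uniformly small.
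Thus \eqref{EulerStep}, started with distribution $\eta$, defines an admissible array.

\emph{Step 3: realization of a given solution.}
Let $R<\infty$, let $X$ be an $R$-solution of $K$ with filtration $(\cG_t)$, and put $\tau:=\tau_R(X)$.
We construct an admissible array with $U^n_0=X_0$ and
\begin{equation}\label{Close}
 \sup_{t\leq T\wedge\tau}\|\cU^n_t-X_t\|\stoch0\qquad\text{for all }T>0.
\end{equation}
Time will be divided into blocks.
The first step of a block will carry all its randomness.
The other steps will be predictable, and they will visit points where $c$ has the required average.

Put $m:=m_{3R+1}$.
We may take $\kappa=0$ after $\tau$, so that $\|\kappa_t\|\leq m(t)$ almost everywhere.
For $l\in\NN$ and $j\in\ZZ_+$, let $t_j:=j/l$, $I_j:=[t_j,t_{j+1}]$, and
\begin{gather*}
 \Delta_j:=X_{t_{j+1}}-X_{t_j},\qquad\mu_j:=\int_{I_j}m(s)\,\dd s,\qquad\rho_j:=\frac1l+\sup_{s\in I_j}\|X_s-X_{t_j}\|,\\
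 \widehat\kappa_j:=\big(\EE(h(\Delta_j)\mid\cG_{t_j}),\,\Var(h(\Delta_j)\mid\cG_{t_j})\big).
\end{gather*}
Fix $T>0$ and let $j\leq lT$.
The Burkholder--Davis--Gundy inequality gives $\EE(\|\Delta_j\|^4\mid\cG_{t_j})\leq C\mu_j^2$, with $C$ independent of $l$ and $j$.
Moreover, $\|h(x)-x\|+\|h(x)h(x)^\top-xx^\top\|\leq C\|x\|^4$ for all $x$.
Splitting $\Delta_j$ into its drift and martingale parts, we get
\[
 \Big\|\widehat\kappa_j-\EE\Big(\int_{I_j}\kappa_s\,\dd s\,\Big|\,\cG_{t_j}\Big)\Big\|\leq C\mu_j^{3/2},\qquad\|\widehat\kappa_j\|\leq C\mu_j.
\]
The differences between $\int_{I_j}\kappa_s\,\dd s$ and their conditional expectations are martingale differences bounded by $2\mu_j$.
Also $\sum_{j\leq lT}\mu_j$ is bounded and $\max_{j\leq lT}\mu_j\to0$ as $l\to\infty$.
By the inequalities of Doob and Markov, for every $\theta>0$,
\begin{equation}\label{Blocks}
 \max_{i\leq lT}\Big\|\sum_{j\leq i}\Big(\widehat\kappa_j-\int_{I_j}\kappa_s\,\dd s\Big)\Big\|+\sum_{j\leq lT}\PP(\|\Delta_j\|>\theta\mid\cG_{t_j})\stoch0\qquad\text{as }l\to\infty.
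\end{equation}

Now fix $l$, let $n\geq4l$, and put $k_j:=\lceil nt_j\rceil$ and $J:=\inf\{j:t_j\geq\tau\}$.
For $j<J$, let $D_j$ be the open ball with centre $X_{t_j}$ and radius $\rho_j$.
Its points have norm at most $3R+1$.
Define
\begin{equation}\label{Defect}
 e^n_j:=\inf\Big\|\sum_{k=k_j+2}^{k_{j+1}-1}\int_{k/n}^{(k+1)/n}c(s,y_k)\,\dd s-\int_{I_j}\kappa_s\,\dd s\Big\|,
\end{equation}
where the infimum is over all choices of $y_k\in Y\cap D_j$.
We claim that $e^n_j\to0$ as $n\to\infty$, almost surely on $\{t_{j+1}\leq\tau\}$.

To see this, fix an outcome and consider the set of all integrals $\int_{I_j}c(s,y(s))\,\dd s$ with Borel functions $y:I_j\to Y\cap D_j$.
This set is convex, by Lyapunov's theorem on the range of a nonatomic vector measure.
Its support function at $p$ equals $\int_{I_j}\sup_{y\in Y\cap D_j}p\cdot c(s,y)\,\dd s$.
This is at least $p\cdot\int_{I_j}\kappa_s\,\dd s$, because $\kappa_s\in K(s,X_s)$ and $X_s$ lies in a rational ball contained in $D_j$.
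Hence $\int_{I_j}\kappa_s\,\dd s$ belongs to the closure of the set.
For large $n$, each such function $y$ agrees, outside a set of arbitrarily small measure, with a $Y\cap D_j$-valued function which is constant on the intervals $[k/n,(k+1)/n)$.
Since $m$ is locally integrable, the claim follows.

We define the $n$th row.
Put $\cF^n_0:=\cG_0$, $S^n_0:=X_0$, and $\cF^n_k:=\cG_{t_{j+1}}\vee\sigma(\xi_1,\dots,\xi_k)$ for $k_j<k\leq k_{j+1}$.
For $j<J$, put
\[
 S^n_{k_j+1}:=S^n_{k_{j+1}}:=X_{t_{j+1}},\qquad S^n_k:=y_k\quad\text{for }k_j+1<k<k_{j+1}.
\]
Here $(y_k)$ is the first tuple, in a fixed enumeration of the tuples from $Y$, which lies in $D_j$ and attains the infimum \eqref{Defect} up to $1/n$.
This choice is $\cG_{t_{j+1}}$-measurable.
For $k>k_J$ use \eqref{EulerStep}.
Note that $\{j<J\}\in\cG_{t_j}$.

Let $\vare_l:=\max_{j\leq lT+1}(\mu_j+\rho_j)$, which tends to $0$ almost surely as $l\to\infty$.
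The supremum in \eqref{Close} is at most $3\vare_l$.
To estimate (i)--(iii), at an arbitrary finite level in place of $R$, we work on the event that $2\vare_l\leq\theta$ and $h(x)=x$ for $\|x\|\leq2\vare_l$.

The first increment of a block $j<J$ is $\Delta_j$, and it contributes $\widehat\kappa_j$ to the pair of sums in (i) and (ii).
Each of the other increments $U^n_k$ of the block is $\cF^n_{k-1}$-measurable.
These increments and their partial sums have norm at most $2\rho_j$, and their total is $0$.
So they contribute nothing to (ii) and (iii).
To (i) they contribute nothing over a complete block, and at most $2\vare_l$ over an incomplete one.

If $t_{j+1}\leq\tau$, then by the claim the integral of $c(s,\cU^n_s)$ over $[k_j/n,k_{j+1}/n]$ tends to $\int_{I_j}\kappa_s\,\dd s$ as $n\to\infty$.
There is at most one other block $j<J$.
For this block, and for an incomplete one, we use $\|c(s,\cU^n_s)\|\leq m(s)$ and $\|\widehat\kappa_j\|\leq C\mu_j$.
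The increments after $k_J$ were treated in Step 2.
Altogether, the upper limit as $n\to\infty$ of each quantity in (i)--(iii) is at most $C\vare_l$ plus the left hand side of \eqref{Blocks}.

It is enough to consider countably many values of $T$, of $\theta$ and of the level.
Hence, if $l=l_n$ tends to infinity slowly enough, we obtain an admissible array satisfying \eqref{Close}.

\emph{Step 4: conclusion.}
A convergent subsequence is stochastically bounded, so Step 1 with $R=\infty$ gives the first part of (a).
If $X$ is a solution of $K$, apply Step 3 to $X^R$, and let $R=R_n$ tend to infinity slowly enough.
This gives an admissible array with $\sup_{t\leq T}\|\cU^n_t-X_t\|\stoch0$ for all $T$.
This array is stochastically bounded, which completes the proof of (a).

The sufficiency in (b) follows from Step 1 and Lemma \ref{Tight}(b).
Conversely, suppose that all admissible arrays converge to $\cU$.
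By Step 2 and (a), $\cU$ has the distribution of a solution.
Let $X$ be an $R$-solution, and take the array of Step 3.
The pairs $(\cU^n,X)$ are $C$-tight; let $(\cU',X')$ be a limit point.
By $U^n_0=X_0$, \eqref{Close} and the lower semicontinuity of $\tau_R$, the continuous processes $\cU'$ and $X'$ agree up to and including the time $\tau_R(X')$.
Hence $(\cU')^R=X'$, so $X$ has the distribution of $\cU^R$.

Finally, let $c$ be bounded.
By Step 1, $\limsup_n\PP(\tau^n_R\leq T)$ is at most the supremum of $\PP(\tau_R(X)\leq T)$ over all $R$-solutions $X$.
By Doob's inequality this tends to $0$ as $R\to\infty$.
Thus every admissible array is stochastically bounded, and it is $C$-tight by Lemma \ref{Tight}(a).
Now (c) follows from (a).
\proofend

\medskip

Let $G$ be the set of those $(t,x)$ for which $K(t,x)$ has more than one point.
If $c$ does not depend on time, then $G$ is the product of $\RR_+$ and the set of discontinuities of $c$.

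\begin{Cor}\label{Elliptic}
Let $c$ be bounded, let $\gamma\gamma^\top$ be uniformly positive definite, and let $\eta$ be a point mass.
Let $\cU$ be a weak solution of \eqref{SDE}.
Then $\cU^n\distr\cU$ for every admissible array if and only if the weak solution of \eqref{SDE} is unique in distribution and $G$ has Lebesgue measure zero.
\end{Cor}

\noindent\textbf{Proof.}
We use three known facts about It\^o processes whose local characteristics satisfy $\|\kappa\|\leq\Lambda$ and $a\geq\Lambda^{-1}I$.
First, Krylov's estimate $\EE\int_0^1f(t,X_t)\,\dd t\leq C(d,\Lambda)\|f\|_{d+1}$ holds for Borel $f\geq0$ \cite[Section 2.3]{K80}.
Second, for $t>0$ the distribution of $X_t$ charges every ball \cite[Section 3]{SV72}.
Third, an SDE whose Borel coefficients satisfy these bounds has a weak solution from every point \cite[Theorem 2.6.1]{K80}.
All values of $c$, and hence all points of the sets $K(t,x)$, satisfy these bounds for some $\Lambda$.

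If $G$ is a null set, then $K=\{c\}$ outside a null set, by \eqref{Sep} and Fubini's theorem.
By Krylov's estimate, $K$ and \eqref{SDE} have the same solutions, and Theorem \ref{Main}(c) applies.

Suppose that $G$ has positive measure.
It remains to find two solutions of $K$ with different distributions.
The support function $\inf_{D\ni x}\sup_{y\in Y\cap D}p\cdot c(t,y)$ of $K$ is Borel, so $K$ has a pointwise dense sequence of Borel selections \cite[Chapter III]{CV}.
Two of them, say $c_1$ and $c_2$, differ on a set $E$ of positive measure.
Both $\{c_1\}$ and $\{c_2\}$ have solutions.
If these had the same distribution, then, by the uniqueness of the characteristics in the natural filtration, a solution $X$ of $\{c_1\}$ would spend no time in $E$.

This is impossible.
By Lebesgue's density theorem for parabolic cylinders, there are $t_0>0$ and $x_0$ such that, for $Q_\rho:=[t_0,t_0+\rho^2]\times\{\|x-x_0\|<\rho\}$, the measure of $Q_\rho\setminus E$ is $o(\rho^{d+2})$ as $\rho\downarrow0$.
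Condition on the event $\{\|X_{t_0}-x_0\|<\rho/2\}$, which has positive probability.
By Doob's inequality, the expected time spent by $(t,X_t)$ in $Q_\rho$ is at least $\rho^2/C$.
By Krylov's estimate and Brownian scaling, the expected time spent in $Q_\rho\setminus E$ is $o(\rho^2)$.
\proofend

\begin{Ex}\label{ExSticky}
Without ellipticity, the limit may spend positive time in $G$.
Let $c=c^+$ for $x_1>0$ and $c=c^-$ for $x_1\leq0$.
Here $c^\pm=(\beta^\pm,a^\pm)$ are bounded and continuous, and $a^+_{11}>0$ on the hyperplane $\{x_1=0\}$.
On this hyperplane $K$ is the segment between $c^-$ and $c^+$, and elsewhere $K=\{c\}$.
By the occupation times formula, every It\^o process satisfies $(a_t)_{11}=0$ at almost all times when it is on the hyperplane.
The only point of the segment which can have this property is $c^-$.
Hence $K$ and \eqref{SDE} have the same solutions, and weak uniqueness alone implies the convergence of every admissible array.

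For instance, take $d=1$, $\beta=\bone_{\{x\leq0\}}$, $\gamma=\bone_{\{x>0\}}$ and the starting point $0$.
All solutions are nonnegative, and weak uniqueness holds by Engelbert and Peskir \cite{EP}.
So every admissible array converges to sticky reflected Brownian motion.
\end{Ex}

\begin{Ex}\label{ExLocal}
For continuous coefficients $K=\{c\}$.
Thus Theorem \ref{Main}(b) contains \cite[Theorem 2.1]{IP}, provided that the uniqueness hypothesis there is read locally, or is imposed for all starting times.
For time homogeneous coefficients this proviso is void, but in general it is needed.
Let $d=2$, $\gamma=0$ and
\[
 \beta(t,x):=\bigg(2\sqrt{(x_1)_+},\ \frac{(x_1)_+(1+x_2^2)}{1+\big(\sqrt{(x_1)_+}-t\big)_+x_2^2}\bigg).
\]
If $x_1(0)=\vare^2$ with $\vare>0$, then $x_1(t)=(t+\vare)^2$, and the solution is unique and global.
If $x_1(0)<0$, then it is constant.
If $x_1(0)=0$, then it is either constant or satisfies $x_1(t)=(t-t_0)_+^2$ for some $t_0\geq0$.
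In the latter case $\dot x_2=x_1(1+x_2^2)$, so the solution explodes.
Hence every initial value at time $0$ has exactly one solution on $\RR_+$.

Now sample the solution starting from $(\vare_n^2,0)$ at the times $k/n$, where $\vare_n\downarrow0$ slowly enough.
This array satisfies (i)--(iii) with $R=\infty$, and $U^n_0\to0$.
But the first coordinate of $\cU^n_t$ tends to $t^2$, whereas the solution on $\RR_+$ starting from $0$ is constant.
\end{Ex}

\section{Convergence of step processes with spread out increments}

We need two occupation estimates.
In both of them, $Z_0,\dots,Z_N$ are integrable random vectors in $\RR^d$ adapted to a filtration $(\cF_k)$.
Conditional expectations given $\cF_{k-1}$ are computed with a regular conditional distribution of $Z_k$, and
\[
 \bar Z_k:=\EE_{k-1}Z_k,\qquad H:=\EE\|Z_N\|+\sum_{k=1}^N\EE\|\bar Z_k-Z_{k-1}\|.
\]

\begin{Lem}\label{Krylov}
Let $\varrho>0$, and let $\Gamma_k\in\cF_{k-1}$ be events on which
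\[
 \EE_{k-1}\big(e\cdot(Z_k-\bar Z_k)\big)_+\geq2\varrho\qquad\text{for all unit vectors }e.
\]
Let $\cQ$ be a countable partition of $\RR^d$ into nonempty Borel sets of diameter at most $\varrho$.
Then, for all numbers $g_{k,Q}\geq0$,
\[
 \sum_{k=1}^N\sum_{Q\in\cQ}g_{k,Q}\,\PP\big(\Gamma_k\cap\{\bar Z_k\in Q\}\big)
 \leq3\Big(\frac H\varrho\Big)^{\frac d{d+1}}\Big(\sum_{k=1}^N\sum_{Q\in\cQ}g_{k,Q}^{d+1}\Big)^{\frac1{d+1}}.
\]
\end{Lem}

\noindent\textbf{Proof.}
We may suppose that only finitely many $g_{k,Q}$ are nonzero and that $W:=\sum g_{k,Q}^{d+1}>0$.
Choose points $x_Q\in Q$.
Fix $\lambda>0$ and let $P:=\{p\in\RR^d:\|p\|\leq\lambda\}$, whose volume is $\omega_d\lambda^d$.
For a continuous function $v$ on $P$, put
\[
 v^*(z):=\max_{p\in P}\big(p\cdot z-v(p)\big),\qquad z\in\RR^d.
\]
This function is convex and $\lambda$-Lipschitz, and it decreases when $v$ increases.

We define $v_N:=0$ and construct $v_{k-1}$ from $v_k$ as follows.
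Go through the sets $Q$ with $g_{k,Q}>0$ in any order.
Each time, replace the current function $v$ by
\begin{equation}\label{Update}
 \widetilde v(p):=\max\{v(p),\,p\cdot x_Q-y\},\qquad\text{with $y\in\RR$ such that }\int_P(\widetilde v-v)\,\dd p=g_{k,Q}^{d+1}.
\end{equation}
Such a $y$ exists by the intermediate value theorem.
Put $u_k:=v_k^*$.
Then $u_0\leq\dots\leq u_N$ and $u_N(z)=\lambda\|z\|$.
Since $\int_Pv_0\,\dd p=W$, averaging over $p\in P$ gives $u_0\geq-W/(\omega_d\lambda^d)$.
By Jensen's inequality,
\[
 \delta_k:=\EE_{k-1}u_k(Z_k)-u_{k-1}(\bar Z_k)\geq0.
\]
Using $u_{k-1}(\bar Z_k)\geq u_{k-1}(Z_{k-1})-\lambda\|\bar Z_k-Z_{k-1}\|$ and telescoping, we obtain
\begin{equation}\label{Telescope}
 \sum_{k=1}^N\EE\delta_k\leq\lambda H+\frac W{\omega_d\lambda^d}.
\end{equation}

We claim that
\begin{equation}\label{Cell}
 g_{k,Q}^{d+1}\leq2\omega_d\varrho^{-d}\delta_k^{d+1}\qquad\text{on }\Gamma_k\cap\{\bar Z_k\in Q\}.
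\end{equation}
Suppose $g_{k,Q}>0$, fix an outcome in this event, and let $v$, $\widetilde v$, $y$ be as in the step \eqref{Update} belonging to $(k,Q)$.
Thus $u_{k-1}\leq\widetilde v^{\,*}\leq v^*\leq u_k$.
Let $\ell$ be an affine function with $\ell\leq u_{k-1}$ and $\ell(\bar Z_k)=u_{k-1}(\bar Z_k)$, and let $p_0$ be its gradient.
Then
\[
 u_k-\ell\geq0,\qquad\EE_{k-1}(u_k-\ell)(Z_k)=\delta_k,\qquad\ell(x_Q)\leq\widetilde v^{\,*}(x_Q)\leq y.
\]
Take any $p\in P$ with $\widetilde v(p)>v(p)$.
For all $z$ we have
\[
 u_k(z)\geq p\cdot z-\widetilde v(p)=y+p\cdot(z-x_Q),
\]
so $(u_k-\ell)(z)\geq(p-p_0)\cdot(z-x_Q)$.
Since $u_k-\ell\geq0$ and $\|x_Q-\bar Z_k\|\leq\varrho$, it follows that
\[
 (u_k-\ell)(z)\geq\big((p-p_0)\cdot(z-\bar Z_k)\big)_+-\varrho\|p-p_0\|.
\]
Integrating with respect to the conditional distribution of $Z_k$, we get $\delta_k\geq\varrho\|p-p_0\|$.
Further, by Jensen's inequality,
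\[
 p\cdot\bar Z_k-v(p)\leq u_k(\bar Z_k)\leq\EE_{k-1}u_k(Z_k)=\ell(\bar Z_k)+\delta_k.
\]
Together with $y\geq\ell(x_Q)$ this yields
\[
 \widetilde v(p)-v(p)=p\cdot x_Q-y-v(p)\leq(p-p_0)\cdot(x_Q-\bar Z_k)+\delta_k\leq2\delta_k.
\]
Thus $\widetilde v-v$ is at most $2\delta_k$, and it vanishes outside a ball of radius $\delta_k/\varrho$.
This proves \eqref{Cell}.

By \eqref{Telescope} and \eqref{Cell}, the sum to be estimated is at most
\[
 (2\omega_d\varrho^{-d})^{\frac1{d+1}}\Big(\lambda H+\frac W{\omega_d\lambda^d}\Big).
\]
Take $\lambda^{d+1}=W/(\omega_dH)$, or let $\lambda\to\infty$ if $H=0$.
The resulting constant is $2^{1+1/(d+1)}<3$.
\proofend

\begin{Lem}\label{Density}
Let $n\in\NN$, $L\geq1$ and $\Gamma_k\in\cF_{k-1}$, and let $\nu_k$ be $\cF_{k-1}$-measurable random measures on $\RR^d$.
Suppose that, on $\Gamma_k$,
\[
 n\tr\Var_{k-1}Z_k\leq L,\qquad\nu_k\leq\PP_{k-1}(Z_k\in\cdot\,),\qquad\nu_k(\RR^d)\geq\tfrac12,\qquad\nu_k(\dd x)\leq Ln^{d/2}\,\dd x.
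\]
Then, for every Borel function $f:\RR_+\times\RR^d\to[0,\infty]$,
\[
 \EE\sum_{k=1}^N\bone_{\Gamma_k}\int_{k/n}^{(k+1)/n}\!\!\int_{\RR^d}f(s,x)\,\nu_k(\dd x)\,\dd s\leq C(d,L)\,H^{\frac d{d+1}}\|f\|_{d+1}.
\]
\end{Lem}

\noindent\textbf{Proof.}
On $\Gamma_k$, let $\nu$ be the image of $\nu_k$ under $x\mapsto\sqrt n(x-\bar Z_k)$.
Its density and its second moment are at most $L$.
By Chebyshev's inequality, it gives mass at least $1/4$ to the ball $\{\|z\|\leq2\sqrt L\}$.
Define $s_0$ by $2s_0L(4\sqrt L)^{d-1}=1/8$.
For a unit vector $e$, the part of this ball where $|e\cdot z|\leq s_0$ has mass at most $1/8$.
Hence $\EE_{k-1}|e\cdot(Z_k-\bar Z_k)|\geq s_0/(8\sqrt n)$.
Since $Z_k-\bar Z_k$ is centred, Lemma \ref{Krylov} applies with $\varrho:=s_0/(32\sqrt n)$.
We take for $\cQ$ a grid of cubes of diameter $\varrho$.

Put $f_k(x):=\int_{k/n}^{(k+1)/n}f(s,x)\,\dd s$ and $w(z):=(1+\|z\|)^{-2d}$, and define
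\[
 g_{k,Q}^{d+1}:=n^{d/2}\int_{\RR^d}f_k(x)^{d+1}\sup_{y\in Q}w\big(\sqrt n(x-y)\big)\,\dd x.
\]
By H\"older's inequality, on $\Gamma_k\cap\{\bar Z_k\in Q\}$,
\[
 \int f_k\,\dd\nu_k\leq\Big(\int(1+\|z\|)^2\,\nu(\dd z)\Big)^{\frac d{d+1}}\Big(\int f_k\Big(\bar Z_k+\frac z{\sqrt n}\Big)^{d+1}w(z)\,\nu(\dd z)\Big)^{\frac1{d+1}}\leq Cg_{k,Q}.
\]
The size of the cubes $\sqrt nQ$ depends only on $d$ and $L$, so $\sum_Q\sup_{y\in Q}w(\sqrt n(x-y))\leq C$ for all $x$.
Moreover, $\sum_k\int f_k^{d+1}\,\dd x\leq n^{-d}\|f\|_{d+1}^{d+1}$.
Therefore $\sum_{k,Q}g_{k,Q}^{d+1}\leq Cn^{-d/2}\|f\|_{d+1}^{d+1}$.
Since $\varrho^{-d}=Cn^{d/2}$, the assertion follows from Lemma \ref{Krylov}.
\proofend

\medskip

Given an array, let $\varphi^n_k$ be a jointly measurable density of the absolutely continuous part of the conditional distribution of $\sqrt nU^n_k$ given $\cF^n_{k-1}$.
Put
\[
 q^n_k(L):=1-\int_{\RR^d}\big(\varphi^n_k(z)\wedge L\big)\,\dd z,\qquad L>0.
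\]
This is the mass which has to be removed from the distribution in order to leave a density bounded by $L$.
Condition \eqref{Bound} is not assumed in the next theorem.

\begin{Thm}\label{Rough}
Let $O\subset\RR^d$ be open, possibly empty or equal to $\RR^d$.
Let $\gamma$ be locally bounded, and let $c$ be continuous at every point of $\RR_+\times(\RR^d\setminus O)$.
Consider an admissible array such that, for all $T>0$ and all compact $F\subset O$,
\begin{enumerate}
 \item[\textup{(iv)}] the sequence $\sum\limits_{k=1}^{\nT}\bone_F(S^n_{k-1})\|\EE_{k-1}h(U^n_k)\|$, $n\in\NN$, is bounded in probability.
\end{enumerate}
Suppose also that one of the following two conditions holds for all such $T$ and $F$:
\begin{enumerate}
 \item[\textup{(v)}] $\beta$ is bounded on $[0,T]\times F$, and
  \[
   \lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k=1}^{\nT}\EE\big(\bone_F(S^n_{k-1})\,q^n_k(L)\big)=0;
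  \]
 \item[\textup{(v$'$)}] $\beta\in L^{d+1}([0,T]\times F)$, and there is a constant $L$ such that $q^n_k(L)=0$ and $n\tr\Var_{k-1}U^n_k\leq L$ on $\{S^n_{k-1}\in F\}$, for all $n$ and $1\leq k\leq nT$.
\end{enumerate}
If \eqref{SDE} has a locally unique solution $\cU$, then $\cU^n\distr\cU$.
Without any uniqueness assumption, if the array is stochastically bounded, then $(\cU^n)_{n\in\NN}$ is $C$-tight and all its limit points are weak solutions of \eqref{SDE}.
\end{Thm}

\noindent\textbf{Proof.}
Fix $T,R,\vare\in(0,\infty)$.
For Borel $f\geq0$, write
\[
 I_n(f):=\int_0^Tf(s,\cU^n_s)\bone_{\{1/n\leq s<\tau^n_R\}}\,\dd s.
\]

\emph{Step 1: an occupation bound.}
Let $F\subset O$ be compact and $M>0$.
We show that there is an $\vare'>0$ such that
\begin{equation}\label{Occ}
 \limsup_{n\to\infty}\PP(I_n(f)>\vare)\leq\vare
\end{equation}
whenever $f$ vanishes for $x\notin F$, $\|f\|_{d+1}\leq\vare'$ and, in case (v), $f\leq M$.

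Let $F_\delta$ denote the closed $\delta$-neighbourhood of $F$.
Choose $\delta>0$ such that $F_{4\delta}\subset O$ and $h(x)=x$ for $\|x\|\leq\delta$.
Let $\Phi:\RR^d\to\RR^d$ be smooth, equal to the identity on $F_{2\delta}$, and zero outside $F_{3\delta}$.
By Taylor's formula,
\begin{align*}
 \zeta_k&:=\|\EE_{k-1}\Phi(S^n_k)-\Phi(S^n_{k-1})\|+\tr\Var_{k-1}\Phi(S^n_k)\\
 &\leq C\Big(\bone_{F_{4\delta}}(S^n_{k-1})\|\EE_{k-1}h(U^n_k)\|+\tr\Var_{k-1}h(U^n_k)+\PP_{k-1}(\|U^n_k\|>\delta)\Big).
\end{align*}
Here we used $\EE_{k-1}\|h(U^n_k)\|^2\leq\tr\Var_{k-1}h(U^n_k)+C\|\EE_{k-1}h(U^n_k)\|$.
We also used that $\Phi(S^n_k)=\Phi(S^n_{k-1})=0$ if $S^n_{k-1}\notin F_{4\delta}$ and $\|U^n_k\|\leq\delta$.
Put $N_n:=\lfloor n(T\wedge\tau^n_R)\rfloor$.
By (ii)--(iv) and the local boundedness of $\gamma$, the sums $\sum_{k\leq N_n}\zeta_k$ are bounded in probability.

For $V>0$, let $\sigma$ be the largest $k\in\{0,\dots,N_n\}$ such that $\sum_{j\leq k}\zeta_j\leq V$ and $\PP_{j-1}(\|U^n_j\|>\delta)\leq1/4$ for all $1\leq j\leq k$.
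Then $\{k\leq\sigma\}\in\cF^n_{k-1}$.
Fix $V$ so that $\limsup_n\PP(\sigma<N_n)\leq\vare/2$, and put
\[
 \chi_k:=\bone_{\{k\leq\sigma,\ \|U^n_k\|\leq\delta\}}\int_{k/n}^{(k+1)/n}f(s,S^n_k)\,\dd s.
\]
If $\sigma=N_n$ and $\max_{1\leq k\leq N_n}\|U^n_k\|\leq\delta$, then $I_n(f)\leq\sum_{k\geq1}\chi_k$.
By (iii) and Markov's inequality, \eqref{Occ} will therefore follow from
\begin{equation}\label{Goal}
 \limsup_{n\to\infty}\sum_{k\geq1}\EE\chi_k\leq\vare^2/2.
\end{equation}

We apply Lemma \ref{Density} to $Z_k:=\Phi(S^n_{k\wedge\sigma})$, $k\leq\nT$, for which $H\leq\sup\|\Phi\|+V$.
Let
\[
 \Gamma_k:=\big\{k\leq\sigma,\ S^n_{k-1}\in F_\delta,\ q^n_k(L)\leq\tfrac14,\ n\tr\Var_{k-1}Z_k\leq L\big\},
\]
and let $\nu_k$ be the image of $\bone_{\{\|z\|\leq\delta\sqrt n\}}(\varphi^n_k(z)\wedge L)\,\dd z$ under $z\mapsto S^n_{k-1}+z/\sqrt n$.
On $\Gamma_k$ the mass of $\nu_k$ is at least $1/2$, and $Z_k=S^n_k$ whenever $\|U^n_k\|\leq\delta$.
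So the hypotheses of the lemma hold.
The conditional distribution of $S^n_k$, restricted to $\{\|U^n_k\|\leq\delta\}$, exceeds $\nu_k$ by a measure of mass at most $q^n_k(L)$.
Also, $\chi_k=0$ outside the event $\Gamma_k':=\{k\leq\sigma,\ S^n_{k-1}\in F_\delta\}$.

In case (v$'$), since $\Phi$ is Lipschitz, for large $L$ we have $\Gamma_k=\Gamma_k'$, and $q^n_k(L)=0$ on this event.
Hence $\sum_k\EE\chi_k\leq C_L\|f\|_{d+1}$, where $C_L$ does not depend on $n$ or $f$.
In case (v), we have $1\leq4q^n_k(L)+n\zeta_k/L$ on $\Gamma_k'\setminus\Gamma_k$, and consequently
\[
 \sum_{k\geq1}\EE\chi_k\leq C_L\|f\|_{d+1}+\frac{4M}n\sum_{k=1}^{\nT}\EE\big(\bone_{F_\delta}(S^n_{k-1})\,q^n_k(L)\big)+\frac{MV}L.
\]
In both cases \eqref{Goal} follows by choosing first $L$ large and then $\vare'$ small.

\emph{Step 2: approximation of the coefficients.}
We find a continuous function $\widetilde c$ and a lower semicontinuous function $f\geq0$ satisfying \eqref{Occ} such that
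\begin{equation}\label{Approx}
 \|c-\widetilde c\|\leq\vare+f\qquad\text{on }\Pi:=[0,T]\times\{\|x\|\leq R\}.
\end{equation}
By Tietze's theorem there is a continuous function $c_0$ which equals $c$ on $\RR_+\times(\RR^d\setminus O)$.
Since $c$ is continuous at the points of this set, there is a compact $F_0\subset O$ such that $\|c-c_0\|\leq\vare$ on $\Pi\setminus([0,T]\times F_0)$.
Let $F\subset O$ be a compact set containing $F_0$ in its interior.
The function $g:=(c-c_0)\bone_{[0,T]\times F_0}$ belongs to $L^{d+1}$.
In case (v) it is bounded, and we choose $M$ so that $\|g\|\leq M/2$.
Take $\vare'$ from Step 1.

Let $\widetilde g$ be a mollification of $g$ which vanishes for $x\notin\operatorname{int}F$ and satisfies $\|g-\widetilde g\|_{d+1}<\vare'$.
By the Vitali--Carath\'eodory theorem, $\|g-\widetilde g\|$ has a lower semicontinuous majorant $f$ with $\|f\|_{d+1}\leq\vare'$.
It remains such a majorant after multiplication by $\bone_{\operatorname{int}F}(x)$ and, in case (v), truncation at $M$.
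Then \eqref{Occ} and \eqref{Approx} hold with $\widetilde c:=c_0+\widetilde g$.

\emph{Step 3: identification of the limit.}
If $L\geq2\sup_\Pi\|\widetilde c\|$, then $\|c\|\bone_{\{\|c\|>L\}}\leq2(\vare+f)$ on $\Pi$.
Since $\vare$ is arbitrary, \eqref{Occ} implies \eqref{UI}.
By Lemma \ref{Tight}(a), the sequence $(X^n,A^n)$ is $C$-tight.
Let $(X,A)$ be a limit point.
As before, we may suppose that the convergence along a subsequence is almost sure.

Note that $I_n(f)$ is a function of $X^n$, and put $I:=\liminf_nI_n(f)$.
By Fatou's lemma, \eqref{Occ} and the lower semicontinuity of $f$,
\[
 \PP(I>\vare)\leq\vare,\qquad\int_0^{T\wedge\tau_R(X)}f(s,X_s)\,\dd s\leq I.
\]
By \eqref{Approx} and the continuity of $\widetilde c$, for all $t<T\wedge\tau_R(X)$,
\[
 \Big\|A_t-\int_0^t\widetilde c(s,X_s)\,\dd s\Big\|\leq\vare T+I,\qquad\int_0^t\|(c-\widetilde c)(s,X_s)\|\,\dd s\leq\vare T+I.
\]
As $\vare$ and $T$ are arbitrary, almost surely $A_t=\int_0^tc(s,X_s)\,\dd s$ for all $t<\tau_R(X)$.
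Thus $X^R$ is an $R$-solution of \eqref{SDE}, and Lemma \ref{Tight}(b) gives the first assertion.

If the array is stochastically bounded, then \eqref{UI} for all finite $R$ implies \eqref{UI} for $R=\infty$.
So Lemma \ref{Tight}(a) applies without stopping.
The above argument identifies $A$ on $[0,\tau_R(X))$ for every finite $R$, which gives the second assertion.
\proofend

\begin{Cor}\label{Euler}
Let $\gamma\gamma^\top$ be bounded and uniformly positive definite.
Let $(\xi_k)_{k\in\NN}$ be independent, identically distributed random vectors in $\RR^d$ with mean $0$, variance matrix $I$ and a density $\varphi$.
Suppose that either
\begin{enumerate}
 \item[\textup{(a)}] $\beta$ is bounded, or
 \item[\textup{(b)}] $\varphi$ is bounded, and $\beta=\beta_1+\beta_2$ with $\beta_1$ bounded and $\|\beta_2\|_{d+1}<\infty$.
\end{enumerate}
Define an array by $U^n_0:=u_0\in\RR^d$ and \eqref{EulerStep}.
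Then $(\cU^n)_{n\in\NN}$ is $C$-tight, and its limit points are weak solutions of \eqref{SDE} starting from $u_0$.
If this solution is unique in distribution, then $\cU^n$ converges to it.
\end{Cor}

\noindent\textbf{Proof.}
The matrices $na^n_k$ and their inverses are uniformly bounded.
Hence $n\tr\Var_{k-1}U^n_k\leq C$ and $q^n_k(L)\leq\int(\varphi-L/C)_+\,\dd z$.
With $O=\RR^d$, this gives (v) in case (a) and (v$'$) in case (b).

Put $N:=\nT+1$ and $\lambda_k:=\int_{(k-1)/n}^{k/n}\|\beta(s,S^n_{k-1})\|\,\dd s$.
We claim that
\begin{equation}\label{Drift}
 \Lambda_n:=\sum_{k=1}^N\EE\lambda_k\quad\text{is bounded in $n$},\qquad\max_{k\leq N}\lambda_k\stoch0.
\end{equation}
This is clear in case (a).
In case (b) we argue as Krylov \cite{K21} does in continuous time.
We have $\lambda_1\to0$ by the standing assumption on $c$.
Each $S^n_k$, $k\geq1$, has a bounded density, so $\Lambda_n<\infty$.
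Apply Lemma \ref{Density} to $Z_k:=S^n_k$, where $\Gamma_k$ is the sure event and $\nu_k$ is the conditional distribution of $S^n_k$.
Here $H\leq C+2\Lambda_n$, and $f=\|\beta_2\|$ gives
\[
 \Lambda_n\leq C+C(1+\Lambda_n)^{\frac d{d+1}}.
\]
Thus $\Lambda_n$ is bounded.
The same lemma with $f=\|\beta_2\|\bone_{\{\|\beta_2\|>M\}}$ gives
\[
 \EE\max_{2\leq k\leq N}\lambda_k\leq\frac{C+M}n+C\|f\|_{d+1}.
\]
Letting $n\to\infty$ and then $M\to\infty$, we obtain \eqref{Drift}.

On the event $\{\max_{k\leq N}\lambda_k\leq\theta/2\}$ we have
\[
 \sum_{k=1}^N\EE_{k-1}\big(\|U^n_k\|^2\bone_{\{\|U^n_k\|>\theta\}}\big)\leq C\,\EE\big(\|\xi_1\|^2\bone_{\{C\|\xi_1\|>\theta\sqrt n\}}\big)\to0.
\]
As shown in the proof of \cite[Corollary 2.2]{IP}, this Lindeberg condition implies (iii) and
\[
 \sum_{k=1}^N\Big(\|\EE_{k-1}h(U^n_k)-b^n_k\|+\|\Var_{k-1}h(U^n_k)-a^n_k\|\Big)\stoch0.
\]
Together with \eqref{Drift}, this gives (i), (ii) and (iv).
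By \eqref{Drift} and Doob's inequality the array is stochastically bounded, so Theorem \ref{Rough} applies.
\proofend

\begin{Ex}\label{ExNeeded}
Neither (iv) nor the alternative (v), (v$'$) can be omitted from Theorem \ref{Rough}.
Let $d=1$, $O=\RR$, and let $E\subset\RR$ be an open set of finite measure which contains all real algebraic numbers.
Put $\beta:=0$, and let $\gamma:=1$ on $E$ and $\gamma:=2$ elsewhere.
The SDE has a unique weak solution from every point \cite[Section 5.5]{KS}.
The solution from $0$ is not a standard Wiener process, because a Wiener process spends positive time outside $E$.

The symmetric random walk with steps $\pm1/\sqrt n$ never leaves $E$.
So it is admissible and satisfies (iv), but it converges to a Wiener process.

Next, let $\xi_k$ be independent and uniformly distributed on $[-\sqrt3,\sqrt3]$, take the filtration generated by them, and put $W^n_k:=(\xi_1+\dots+\xi_k)/\sqrt n$.
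Since $E$ is open and dense, for large $n$ there are Borel maps $\pi_n:\RR\to\RR$, tending to the identity locally uniformly, such that $[\pi_n(x)-\sqrt{3/n},\,\pi_n(x)+\sqrt{3/n}]\subset E$ for all $x$.
Let $S^n_0:=0$ and $S^n_k:=\pi_n(W^n_{k-1})+\xi_k/\sqrt n$.
Then $S^n_k\in E$, the differences $S^n_k-W^n_k$ are predictable, and $\max_{k\leq nT}|S^n_k-W^n_k|\stoch0$.
Hence this array is admissible and satisfies both (v) and (v$'$), but it also converges to a Wiener process.
\end{Ex}

\end{document}
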